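# THE EXACT REGRET RATE OF CONCURRENT POSTERIOR SAMPLING UNDER ARBITRARY COORDINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of $G$ agents can explore an unknown MDP by drawing one posterior sample per agent, and can coordinate by correlating these samples. Ali Taïga, Courville and Bellemare (2022) stated a per-agent Bayesian regret bound of $\tilde O(HS\sqrt{AT/G})$ for this scheme. We prove that, for every prior and every joint law of the samples, the regret is $O(\sqrt{HSAT/G})$ plus terms polylogarithmic in $T$. The leading term contains no logarithm and matches the minimax lower bound up to a universal constant. To our knowledge, this rate was not known for any algorithm in time-homogeneous episodic MDPs, even with one agent. We also quantify the effect of coordination. If the samples are as diverse as $D$ independent ones, acting in parallel costs each agent $\tilde O(H\min\{H,SA\}+HSA/D)$. Both parts of this cost are necessary up to logarithms.

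## 1 INTRODUCTION

Exploration is expensive, and one way to shorten it is to let many agents act at once and pool what they observe (Silver et al., 2013). Posterior sampling suits this setting because different samples send agents to different places (Dimakopoulou & Van Roy, 2018).

Ali Taïga et al. (2022) observed that posterior sampling fixes only the marginal law of each sample, so the joint law can be used to coordinate the team. Their main theorem bounds the per-agent regret by $\tilde O(HS\sqrt{AT/G})$ for every joint law. They asked how to model coordination mathematically and obtain sharper bounds. The single-agent theory has since advanced. Goo & Hong (2026) showed that posterior sampling has the minimax leading term up to logarithms, and Zamir et al. (2026) removed the logarithms for a bonus-based algorithm. Both results concern MDPs whose dynamics change at every step. Applied to the time-homogeneous model of Ali Taïga et al., they lose a factor $\sqrt H$.

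We determine the leading term in that model up to a constant, gaining a factor $\sqrt{HS}$ and all logarithms over the original bound. We first define the *diversity* of a joint law. We then prove a regret bound in which diversity enters only through an additive term. Finally, we show that the leading term and this additive term are both necessary. In particular, the original bound needs an additive correction when the team is large.

## 2 PROBLEM FORMULATION

There are $S$ states, $A$ actions, a horizon $H$ and a known initial distribution $\rho_1$. An MDP $M$ assigns to each pair $x=(s,a)$ a law $J^M_x$ for the reward, which lies in $[0,1]$, and the next state. This law does not depend on the step. We write $r^M(x)$ for its mean reward and $P^M_x$ for its next-state distribution.

Let $V_h^{M,\pi}$ be the value of policy $\pi$ from step $h$, with $V^{M,\pi}_{H+1}=0$. Let $V_h^M$ be the optimal value and $\pi^M$ the deterministic greedy policy under a fixed tie-breaking rule.

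The true MDP $M^*$ is drawn from an arbitrary prior $\phi$, and a star marks its quantities. In each of $K$ episodes, agent $g\in\{1,\dots,G\}$ follows a policy $\pi_k^g$. Given $M^*$ and these policies, the $G$ trajectories are independent. The history $\mathcal H_k$ contains all samples and observations before episode $k$. With $T=KH$, we define

$$\mathrm{MeanBayesRegret}(T)=\frac1G\sum_{k=1}^K\sum_{g=1}^G\mathbb E\big[V_1^*(s_1)-V_1^{M^*,\pi_k^g}(s_1)\big],\qquad s_1\sim\rho_1 .$$

Throughout, $L=4\log(4SAGT)$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

## 3 HOW MUCH REGRET DOES A COORDINATED TEAM INCUR?

### 3.1 Measuring diversity

We study the algorithm of Ali Taïga et al. without modification.

> **Algorithm 1** Concurrent PSRL
>
> **for** $k=1,\dots,K$ **do**
> 1. Using fresh randomness, draw $(M_k^1,\dots,M_k^G)$ from a joint law whose marginals all equal $\phi(\cdot\mid\mathcal H_k)$.
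> 2. Each agent $g$ follows $\pi_k^g=\pi^{M_k^g}$ for one episode.
> 3. Add the samples and trajectories to the history.

We call the rule that selects the joint law a *coupling*. It may depend on the history. Given $\mathcal H_k$, the samples are independent of $M^*$.

**Definition 1.** For $D\in[1,G]$, a coupling is *$D$-diverse* if, for every $k$ and every real function $f$ of a policy, almost surely

$$\mathrm{Var}\Big(\frac1G\sum_g f(\pi_k^g)\,\Big|\,\mathcal H_k\Big)\le\frac1D\,\mathrm{Var}\big(f(\pi_k^1)\mid\mathcal H_k\big).$$

**Lemma 1.**

1. *Every coupling is $1$-diverse.*
2. *Pairwise independent samples are $G$-diverse.*
3. *If agents form groups of size at most $G/D$, and each group shares one independent sample, the coupling is $D$-diverse.*
4. *Split the posterior into equally likely strata. Assign the agents to strata as evenly as possible, with a uniformly random labelling of the strata, and sample independently within strata. This coupling is $G$-diverse.*

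The last case is the pigeonhole mechanism of Ali Taïga et al.

### 3.2 The regret bound

**Theorem 1.** *For every prior, all $S,A,H,G,K\ge1$ and every $D$-diverse coupling, Algorithm 1 satisfies*

$$\mathrm{MeanBayesRegret}(T)\le C\sqrt{\frac{HSAT}{G}}+CL^2H\Big(\min\{H,SA\}+\frac{SA}{D}\Big)+CL^4\,\frac{HS^2A}{G}.\tag{1}$$

*Proof.* See Appendix B, which proves every result of the paper. □

For one agent, the bound is $C\sqrt{HSAT}+CL^4HS^2A$. The theorem also covers stage-dependent MDPs, by adding the step to the state. The leading term then becomes $C\sqrt{H^3SAK/G}$. For $G=1$ this removes the logarithms from the leading term of Goo & Hong (2026).

Since (1) holds for all priors, it also bounds the frequentist minimax regret.

**Corollary 1.** *There is a randomized team strategy, using no prior, whose expected per-agent regret on every MDP is at most the right side of (1) with $D=G$.*

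This strategy comes from the minimax theorem, and we do not claim that it is efficient.

## 4 LOWER BOUNDS

### 4.1 Three sources of regret

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $H\ge2\log_2S$ and $G,K\ge1$.*

*(a) For some prior, every team strategy has* $\mathrm{MeanBayesRegret}(T)\ge c\min\{T,\sqrt{HSAT/G}\}$.

*(b) For some prior, Algorithm 1 with any coupling has*

$$\mathrm{MeanBayesRegret}(T)\ge cH\min\Big\{K,\ 1+\frac{\min\{H,SA\}}{\log(2G)}\Big\}.$$

*(c) For each $D\in[1,G]$, there are a prior and a $D$-diverse coupling for which Algorithm 1 has* $\mathrm{MeanBayesRegret}(T)\ge cH\min\{K,SA/D\}$.

Part (a) is the classical bound (Auer et al., 2002; Domingues et al., 2021), included for comparison. Parts (b) and (c) account for the middle term of (1).

### 4.2 Consequences

We keep the assumptions of Theorem 2 and write $E=\min\{H,SA\}+SA/D$.

**The exact rate.** If $K\ge L^8S^3A/G+L^4GE^2/(SA)$, the first term of (1) dominates. The regret under the worst prior is then $\Theta(\sqrt{HSAT/G})$, and no strategy improves it by more than a constant factor.

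**Large teams.** If $G\ge S^2A/E$, the last term of (1) is absorbed by the middle one, up to logarithms. For every $K$, the worst regret over priors and $D$-diverse couplings is then

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{HSAT/G}+H\min\{H,SA\}+HSA/D\Big\}\Big).$$

**Few samples suffice.** Taking $D=\min\{G,\lceil SA/H\rceil\}$ gives the same bound as $D=G$, up to a constant. By Lemma 1, this requires sampling and solving only $O(\lceil SA/H\rceil)$ MDPs per episode, however large the team is.

**The original bound needs an additive term.** By (b), the regret can be at least $cH$ for every $G$, whereas $\tilde O(HS\sqrt{AT/G})$ tends to zero with $G$. The original proof sums the confidence widths as if visit counts were refreshed after every visit, although they are frozen during an episode.

## 5 ANALYSIS

### 5.1 Removing the logarithms

In a stage-dependent MDP, the data from one pair at one step is tested against a single value function. In our model the same data is tested against $H$ value functions, and a union bound over them introduces a factor depending on $\log H$.

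Let $U_j$ be the optimal value with $j$ steps remaining. We show that, for a fixed shift $i$, the variances of $U_{j+i}-U_j$ along an entire optimal trajectory sum to at most $i^2$ in expectation. We then expand the value function in dyadic averages over $j$. The layer of width $w$ contains $O(H/w)$ functions and has total variance $O(w^2)$ per episode. It therefore costs the team about $\sqrt{w^2\cdot SA(H/w)\cdot GK}$, and these costs form a geometric series.

### 5.2 Paying for simultaneous actions

Concurrency hurts when many agents use a pair about which little is known. This can happen because their samples happen to agree, which diversity controls. It can also happen because the posterior itself sends many agents to that pair.

We charge the second kind of event to a trajectory of the true optimal policy. The law of this trajectory does not change across episodes. It meets at most $\min\{H,SA\}$ pairs, and the count of each can double only logarithmically often.

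## 6 DISCUSSION

Coordination cannot change the worst-case leading rate of concurrent posterior sampling. It affects the initial cost, which falls with diversity until $D$ reaches about $SA/H$. These are worst-case statements, so they leave room for gains on particular priors, such as those in the experiments of Ali Taïga et al.

The middle term of (1) is matched only up to logarithms, and we do not claim that the last term is tight. Our multiscale argument uses that both rewards and transitions are time-homogeneous, and it does not address the horizon-free normalization of rewards.

## REFERENCES

A. Ali Taïga, A. Courville, and M. G. Bellemare. Introducing coordination in concurrent reinforcement learning. 2022.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

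M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *NeurIPS*, 2013.

Y. Chen, P. Dong, Q. Bai, M. Dimakopoulou, W. Xu, and Z. Zhou. Society of agents: Regret bounds of concurrent Thompson sampling. In *NeurIPS*, 2022.

M. Dimakopoulou and B. Van Roy. Coordinated exploration in concurrent reinforcement learning. In *ICML*, 2018.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*, 2021.

T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *NeurIPS*, 2013.

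D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*, 2022.

D. Silver, L. Newnham, D. Barker, S. Weller, and J. McFall. Concurrent reinforcement learning from customer interactions. In *ICML*, 2013.

G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. In *NeurIPS*, 2022.

R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## APPENDIX A RELATED WORK

**Posterior sampling.** Exchanging the true and sampled MDPs in expectation is the basic tool of Osband et al. (2013). Goo & Hong (2026) proved a single-agent bound of $\tilde O(\sqrt{H^3SAK}+H^2S^2A)$ for stage-dependent MDPs and arbitrary priors. Our decomposition (10) and the self-bounding argument in (9) are theirs. The underlying use of total variance in regret bounds follows Azar et al. (2017).

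**Concurrent posterior sampling.** Chen et al. (2022) obtained per-agent bounds proportional to $S/\sqrt G$ for general priors and to $\sqrt{S/G}$ for Dirichlet priors. For bandits with one shared sample, Barnea et al. (2026) obtained $\tilde O(\sqrt{AK/G}+A)$, which corresponds to $S=H=D=1$ in (1).

**Bounds without logarithms.** Confidence widths that are allowed to fail come from MOSS (Audibert & Bubeck, 2009). Bubeck & Liu (2013) used them to analyze Thompson sampling in bandits. Zamir et al. (2026) made them variance-aware and weighted their failures by occupancy, obtaining $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ in stage-dependent MDPs. Lemma 2 and inequality (4) are variants of these ideas.

**Other tools.** Discarding rare transitions to compare trajectory laws multiplicatively appears in Qiao et al. (2022) and Zhang et al. (2022). Lemma 3 is a martingale version of this device. The dependence of $V_h^*$ on $h$ is also exploited in horizon-free analyses (Zhou et al., 2026). Our main new ingredients are the charging argument of Lemma 5 and the multiscale variance bound of Lemma 6.

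## APPENDIX B PROOFS

### B.1 Proof of Lemma 1

Condition on $\mathcal H_k$ and let $v=\mathrm{Var}f(\pi_k^1)$. Part 1 is Jensen's inequality, and part 2 is additivity of variance. In part 3, the groups have weights $w_i\le1/D$ that sum to one, so the variance is $\sum_iw_i^2v\le v/D$.

For part 4, suppose there are $m$ strata and write $G=qm+t$ with $0\le t<m$. Split $v=v_{\rm in}+v_{\rm out}$ into its parts within and between strata. Given the assignment, the variance of $\sum_gf(\pi_k^g)$ has expectation $Gv_{\rm in}$. The conditional mean is a constant plus $t$ stratum means drawn without replacement, so its variance is at most $tv_{\rm out}$. The total is at most $Gv$. □

### B.2 Concentration

Set
$$X=SA,\qquad N=GK,\qquad \lambda=G/D\ge1,\qquad \beta=H\sqrt{N/X},\qquad\theta=400L^3 .$$
Thus $\beta X=NH^2/\beta=H\sqrt{XN}$. Let $\mathcal R=G\cdot\mathrm{MeanBayesRegret}(T)$. For every measurable $F\ge0$,

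$$\mathbb E\,F(\mathcal H_k,M_k^g)=\mathbb E\,F(\mathcal H_k,M^*).\tag{2}$$

Order all steps by episode, then agent, then depth. Given $M^*$, we may generate for each pair $x$ an i.i.d. sequence with law $J_x^*$ and reveal one entry per visit. Let $n_k(x)$ be the number of visits before episode $k$. Let $\hat J_{k,x}$ and $\hat P_{k,x}$ be the empirical laws of these first $n_k(x)$ entries. Define

$$\mathbb M_k=\Big\{M:\ \big|\sqrt{P^M_x(s')}-\sqrt{\hat P_{k,x}(s')}\big|\le\sqrt{L/n_k(x)}\ \text{ for all $s'$ and all $x$ with }n_k(x)\ge1\Big\}.$$

Chernoff's bound, the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ and a union bound over $x,s',n$ give

$$\mathbb P(M_k^g\notin\mathbb M_k)=\mathbb P(M^*\notin\mathbb M_k)\le2SXHNe^{-L}\le\frac1{2N}.\tag{3}$$

We will also use the narrower width
$$b(\sigma,n)=\beta^{1/5}\sigma^{4/5}n^{-3/5},$$
which is increasing and subadditive in $\sigma$.

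**Lemma 2.** *Let $\xi_i$ be i.i.d. and centered, with $|\xi_i|\le R$ and variance at most $\sigma^2$. Put $\Sigma_n=\sum_{i\le n}\xi_i$ and $Z_j=\max_{n<2^{j+1}}|\Sigma_n|$. Then:*

*(i)* $\ \mathbb E\sup_{n\ge1}\big(|\Sigma_n|/n-b(\sigma,n)-RL/n\big)_+\le C\sigma^2/\beta+4Re^{-L}$.

*(ii) For every $\gamma>0$,* $\ \sum_{j\ge0:\,2^j\le HN}\mathbb E\big(Z_j-2^j\sigma^2/\gamma\big)_+\le C\gamma+2RL$.

*Proof.* Assume $\sigma,R>0$ and put $t_j=2^j\sigma^2/\gamma^2$. Bernstein's maximal inequality gives
$$\mathbb P\Big(\max_{n\le m}|\Sigma_n|>\sigma\sqrt{2my}+Ry\Big)\le2e^{-y}.$$
Hence $Z_j=2\gamma\sqrt{t_jY_j}+RY_j$ for some $Y_j\ge0$ with $\mathbb P(Y_j>y)\le2e^{-y}$. We use the elementary bound $(u-v)_+\le\min\{u,u^8/v^7\}$ for $u\ge0$, $v>0$.

For (ii), the $j$th term is at most
$$\gamma\,\mathbb E\big(2\sqrt{t_jY_j}-t_j\big)_++2R\le C\gamma\min\{t_j^{1/2},t_j^{-3}\}+2R.$$
The $t_j$ double with $j$, so the minima sum to at most a constant. There are at most $L$ terms.

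For (i), take $\gamma=\beta$. If $2^j\le n<2^{j+1}$, then $n\,b(\sigma,n)\ge\beta t_j^{2/5}$. The supremum over this block therefore has expectation at most
$$2^{-j}\,\mathbb E\Big[\beta\big(2\sqrt{t_jY_j}-t_j^{2/5}\big)_++R(Y_j-L)_+\Big]\le\frac{C\sigma^2}{\beta}\min\{t_j^{-1/2},t_j^{1/5}\}+2^{1-j}Re^{-L}.$$
Sum over $j\ge0$. □

A trajectory prefix $x_{1:h}=(x_1,\dots,x_h)$, with $x_i=(s_i,a_i)$, is *safe* in episode $k$ if
$$\sum_{i<h}\frac{S\theta}{n_k(x_i)}\le1\qquad\text{and}\qquad P^*_{x_i}(s_{i+1})\ge\frac{\theta}{n_k(x_i)}\ \text{ for all }i<h.$$
Here $1/0=\infty$. Prefixes of length one are safe, and so is every prefix of a safe prefix. We write $\mathbb P^{M,\pi}$ for the law of a fresh trajectory of $\pi$ in $M$.

**Lemma 3.** *Fix $\mathcal H_k$ and $M^*,M\in\mathbb M_k$. For every deterministic policy $\pi$ and every set $\mathcal F$ of prefixes,*
$$\mathbb P^{M^*,\pi}(\text{some safe prefix lies in }\mathcal F)\le e\,\mathbb P^{M,\pi}(\text{some prefix lies in }\mathcal F)+e^{1-L}.$$

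*Proof.* Fix $x$ with $n=n_k(x)\ge1$, and write $p=P_x^*$ and $p'=P_x^M$. Coordinatewise, $|\sqrt{p'}-\sqrt p|\le2\sqrt{L/n}$. Call a next state *common* if $p\ge\theta/n$, and *rare* otherwise.

At a common state, $|\sqrt{p'/p}-1|\le1/(10L)$. So $y=p'/p-1$ satisfies $|y|\le1/(4L)$ and $py^2\le36L/n$. Since $L\ge5$, Taylor's theorem gives $(1+y)^{-L}\le1-Ly+2L^2y^2$.

At a rare state, $p'-p\le(4\sqrt{\theta L}+4L)/n\le84L^2/n$. The differences $p'-p$ sum to zero, so
$$\sum_{\rm common}p\,(p'/p)^{-L}\le1+L\sum_{\rm rare}(p'-p)+\frac{72SL^3}{n}\le1+\frac{156SL^3}{n}\le e^{S\theta/n}.$$

Let $\Lambda_h=\prod_{i<h}P^M_{x_i}(s_{i+1})/P^*_{x_i}(s_{i+1})$. The process equal to
$$\Lambda_h^{-L}\exp\Big(-\sum_{i<h}S\theta/n_k(x_i)\Big)$$
on safe prefixes, and to zero otherwise, is thus a nonnegative supermartingale under $\mathbb P^{M^*,\pi}$. It starts at one and exceeds $e^{L-1}$ at any safe prefix with $\Lambda_h<1/e$. By Ville's inequality, such a prefix occurs with probability at most $e^{1-L}$.

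On the rest of the event in question, the shortest prefix in $\mathcal F$ is safe and has $\Lambda_h\ge1/e$. Distinct shortest prefixes define disjoint events, each at most $e$ times as likely under $M^*$ as under $M$. Summing over them proves the lemma. □

For any MDP $M$, put
$$f_h^M(r,s')=r+V^M_{h+1}(s'),\qquad\sigma_h^M(x)=1+\mathrm{sd}_{P_x^M}(V^M_{h+1}),$$
where $\mathrm{sd}$ denotes standard deviation. With $n=n_k(x)$, define the *excess*
$$\varepsilon^M_{k,h}(x)=\Big(\big|(\hat J_{k,x}-J_x^M)f_h^M\big|-b(\sigma_h^M(x),n)-HL/n\Big)_+,$$
and set it to zero if $n=0$.

Lemma 2(i) gives $\mathbb E[\varepsilon^{M^*}_{k,h}(x)\mid M^*]\le C\sigma_h^*(x)^2/\beta+4He^{-L}$. The law of an optimal trajectory in $M^*$ depends only on $M^*$. Along it, $\sum_h\sigma_h^*(x_h)^2$ has expectation at most $2H+2H^2$, by the law of total variance. Using (2) and $e^{-L}\le1/\beta$, we obtain

$$\mathbb E\Big[\mathbb E^{M_k^g,\pi_k^g}\sum_{h=1}^H\varepsilon_{k,h}^{M_k^g}(x_h)\Big]\le\frac{CH^2}{\beta}.\tag{4}$$

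### B.3 Stopping the agents

An *item* is a pair $z=(x,j)$ with $j\ge0$ an integer and $2^j\le H$. There are at most $XL$ items. A prefix *claims* $(x,j)$ if its last step is its $2^j$th visit to $x$. A trajectory claims an item if one of its prefixes does. Each trajectory claims at most $\min\{H,XL\}$ items.

Let $m_k(z)$ count the trajectories before episode $k$ that claimed $z$, and put $\bar m_k(z)=m_k(z)+\lambda$. Let $\nu_k$ be the law of $\pi_k^1$ given $\mathcal H_k$. Define
$$\mu_k(z)=G\sum_\pi\nu_k(\pi)\,\mathbb P^{M^*,\pi}(\text{a safe prefix claims }z),$$
$$\bar\mu_k^M(z)=G\sum_\pi\nu_k(\pi)\,\mathbb P^{M,\pi}(\text{a prefix claims }z).$$
An item is *crowded* if $\mu_k(z)>\bar m_k(z)/4$.

For agent $g$ in episode $k$, let $\tau$ be the first step $h\le H$ at which one of the following rules applies. If none ever applies, let $\tau=H+1$.

- **(R0)** $M^*\notin\mathbb M_k$ or $M_k^g\notin\mathbb M_k$.
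- **(R1)** $x_{1:h}$ is not safe.
- **(R2)** $x_{1:h}$ claims a crowded item.
- **(R3)** $x_{1:h}$ claims an item $z$ that at least $m_k(z)$ of the agents $1,\dots,g-1$ claimed with a safe prefix in this episode.
- **(R4)** $\sum_{i\le h}\varepsilon_{k,i}^{M_k^g}(x_i)>H$.

These rules are used only in the analysis. Given $M^*$, $\mathcal H_k$, the samples and the trajectories of agents $1,\dots,g-1$, the variable $\tau$ is a stopping time for agent $g$'s trajectory.

Steps $h<\tau$ are *active*. We write $\sum^\circ$ for a sum over the active steps of all agents and episodes. Inside such a sum, $n$ means $n_k(x_h)$ and $\varepsilon$ means $\varepsilon_{k,h}^{M_k^g}(x_h)$.

**Lemma 4.** *The $i$th active visit to a pair has $n\ge i/3$. Consequently $\sum^\circ1/n\le3XL$, and each pair has at most $6\cdot2^j$ active visits with $n<2^{j+1}$.*

*Proof.* For every integer $v\ge1$ we have $v\le\sum_{j:2^j\le v}2^j\le2v$. By (R3), at most $m_k(x,j)$ agents claim $(x,j)$ at an active step of episode $k$. The number of active visits to $x$ in that episode is therefore at most
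$$\sum_j2^jm_k(x,j)\le2n_k(x).$$
Earlier episodes contain at most $n_k(x)$ active visits, so $i\le3n_k(x)$. The consequences follow because $i\le HN$. □

**Lemma 5.** *Let $\mathcal N$ be the expected number of pairs $(k,g)$ with $\tau\le H$. Then*
$$\mathcal N\le C\Big(SXL^4+GL\min\{H,XL\}+\lambda XL^2+\frac{\beta X}{H}\Big),\qquad\mathbb E\sum\nolimits^\circ\varepsilon\le C\beta X.$$

*Proof.* Write $\mathbb E_k$ for expectation given $(\mathcal H_k,M^*)$.

*A potential.* Consider any set of trajectories determined by $(\mathcal H_k,M^*)$, and let $Y$ count the agents whose trajectory in episode $k$ lies in it. Let $f(\pi)\in[0,1]$ be its probability under $\mathbb P^{M^*,\pi}$. Conditioning on the policies and applying Definition 1 gives

$$\mathrm{Var}_k(Y)\le\mathbb E_kY+\frac{G^2}{D}\,\mathbb E_kf(\pi_k^1)\le2\lambda\,\mathbb E_kY.\tag{5}$$

Define $\Phi_k(z)=\log(\bar m_{k+1}(z)/\bar m_k(z))$, so that $\sum_k\Phi_k(z)\le L$. Let $\bar Y$ be the number of agents that claim $z$ in episode $k$. Its conditional mean is $\bar\mu=\bar\mu_k^{M^*}(z)$. Write $\bar m=\bar m_k(z)\ge\lambda$. By Cauchy–Schwarz and (5),

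$$\mathbb E_k\Phi_k(z)\ge\mathbb E_k\frac{\bar Y}{\bar m+\bar Y}\ge\frac{\bar\mu^2}{\mathbb E_k[\bar Y(\bar m+\bar Y)]}\ge\frac{\bar\mu}{3\bar m+\bar\mu}\ge\frac14\min\Big\{1,\frac{\bar\mu}{\bar m}\Big\}.\tag{6}$$

The resulting bound is trivial if $\bar\mu=0$. We now attribute each stop to the first listed rule that applies at $\tau$.

*Rule (R0).* By (3), this rule contributes at most one.

*Rule (R1).* Either $\sum_{h<\tau}S\theta/n_k(x_h)>1$, or the transition out of an active step was rare. A rare transition has conditional probability at most $S\theta/n$. By Markov's inequality, a union bound and Lemma 4, the contribution is at most
$$2S\theta\,\mathbb E\sum\nolimits^\circ1/n\le CSXL^4.$$

*Rule (R2).* Let $\mathcal Z_k(M)=\{z:\bar\mu_k^M(z)\ge\bar m_k(z)/16\}$. This set depends only on $(\mathcal H_k,M)$. If $M^*,M\in\mathbb M_k$, averaging Lemma 3 over $\nu_k$ gives
$$\mu_k(z)\le e\,\bar\mu_k^M(z)+Ge^{1-L}.$$
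Since $Ge^{1-L}\le1/50$ and $\bar m_k(z)\ge1$, every crowded item then belongs to $\mathcal Z_k(M)$.

Let $q^M(z)=\mathbb P^{M,\pi^M}(\text{a prefix claims }z)$. Apply Lemma 3 again, now to $\pi_k^g$ and the prefixes that claim an item of $\mathcal Z_k(M_k^g)$. The probability that agent $g$ stops by (R2) in episode $k$ is at most $e^{1-L}$ plus
$$e\,\mathbb E\sum_{z\in\mathcal Z_k(M_k^g)}q^{M_k^g}(z)=e\,\mathbb E\sum_{z\in\mathcal Z_k(M^*)}q^{M^*}(z)\le64e\,\mathbb E\sum_zq^{M^*}(z)\Phi_k(z).$$
The equality is (2) and the inequality is (6). The weights $q^{M^*}(z)$ do not depend on $k$ and sum to at most $\min\{H,XL\}$. Summing over $k$ and $g$ gives at most $CGL\min\{H,XL\}$.

*Rule (R3).* Fix an item $z$ that is not crowded, and let $Y$ count the agents that claim it with a safe prefix. Write $m=m_k(z)$ and $\mu=\mathbb E_kY\le\bar m/4$. At most $(Y-m)_+$ stops are attributed to this item in episode $k$.

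If $m\le\lambda$, then $\mathbb E_k(Y-m)_+\le\mu\le2\lambda\mu/\bar m$. If $m>\lambda$, then $m-\mu\ge\bar m/4$, and (5) gives
$$\mathbb E_k(Y-m)_+\le\frac{\mathrm{Var}_k(Y)}{4(m-\mu)}\le\frac{2\lambda\mu}{\bar m}.$$
Since $\mu/\bar m\le\min\{1,\bar\mu/\bar m\}$, inequality (6) bounds both cases by $8\lambda\,\mathbb E_k\Phi_k(z)$. Summing over $k$ and $z$ gives at most $8\lambda XL^2$.

*Rule (R4) and the excess.* Apply Lemma 3 to the prefixes whose cumulative excess is greater than $u$. For $u=H$, Markov's inequality and (4) bound the contribution of (R4) by
$$N(CH/\beta+e^{1-L})\le C\beta X/H.$$
An agent's total active excess is at most $H$ and is accumulated along a safe prefix. Integrating over $u\in[0,H]$ and using (4) gives
$$\mathbb E\sum\nolimits^\circ\varepsilon\le N(CH^2/\beta+He^{1-L})\le C\beta X.\qquad\square$$

### B.4 A multiscale expansion of the value function

In the next two subsections, $\mathrm{Var}$ and $\mathrm{sd}$ without a subscript refer to $P^*_{x_h}$. Define
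$$\mathrm{gap}_h=V_h^*(s_h)-r^*(x_h)-P^*_{x_h}V^*_{h+1}\ge0.$$
The expected sum of all gaps is $\mathcal R$, so $\mathbb E\sum^\circ\mathrm{gap}_h\le\mathcal R$.

Let $W_1,\dots,W_{H+1}$ be functions on states that are determined by $(M^*,M_k^g)$. Expanding the variances and telescoping gives

$$\mathbb E\sum_{h<\tau}\mathrm{Var}(W_{h+1})\le\mathbb E\,W_\tau(s_\tau)^2+\mathbb E\sum_{h<\tau}\Big[W_h(s_h)^2-(P^*_{x_h}W_{h+1})^2\Big].\tag{7}$$

Let $\bar w$ be the power of two in $[H,2H)$. The letter $w$ ranges over $1,2,4,\dots,\bar w$, so it takes at most $L$ values. A *cell* of width $w$ is a value of $(x,\lceil(H-h)/w\rceil)$. There are at most $5XH/w$ such cells.

**Lemma 6.** *There are functions $\psi_{w,h}(r,s')$ and numbers $\sigma_{w,h}(x)$, determined by $M^*$, such that:*

1. *$f_h^*=\sum_w\psi_{w,h}$ and $\sigma_h^*(x)\le\sum_w\sigma_{w,h}(x)$;*
2. *$|\psi_{w,h}|\le4w$ and $\mathrm{sd}_{J_x^*}(\psi_{w,h})\le\sigma_{w,h}(x)$;*
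3. *$\psi_{w,h}$ and $\sigma_{w,h}$ depend on $h$ only through $\lceil(H-h)/w\rceil$;*
4. *$\mathcal V_w:=\mathbb E\sum^\circ\sigma_{w,h}(x_h)^2\le C(Nw^2+w\mathcal R)$.*

*Proof.* For all $j\ge0$, including $j>H$, define
$$U_0=0,\qquad U_{j+1}(s)=\max_a\big\{r^*(s,a)+P^*_{(s,a)}U_j\big\}.$$
Then $V_h^*=U_{H+1-h}$. The Bellman operator is monotone and commutes with adding constants, so $0\le U_{j+i}-U_j\le i$.

Fix $i\ge0$ and take $W_h=i+U_{H+1-h}-U_{H+1-h+i}$, which has values in $[0,i]$. Then
$$W_h(s_h)-P^*_{x_h}W_{h+1}=\mathrm{gap}_h-\big[U_{H+1-h+i}(s_h)-r^*(x_h)-P^*_{x_h}U_{H-h+i}\big]\le\mathrm{gap}_h .$$
Each bracket in (7) is thus at most $2i\,\mathrm{gap}_h$, and

$$\mathbb E\sum\nolimits^\circ\mathrm{Var}(U_{H-h+i}-U_{H-h})\le Ni^2+2i\mathcal R.\tag{8}$$

Taking $W_h=V_h^*$ in (7) similarly gives $\mathbb E\sum^\circ\mathrm{Var}(U_{H-h})\le3NH^2+2H\mathcal R$.

Define the block averages
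$$\bar U_{w,j}=\frac1w\sum_{i=0}^{w-1}U_{w\lceil j/w\rceil+i}.$$
We have $\bar U_{1,j}=U_j$, and the indices in the average lie in $[j,j+2w)$. By convexity of the variance and (8),
$$\mathbb E\sum\nolimits^\circ\mathrm{Var}(\bar U_{w,H-h}-U_{H-h})\le\frac1w\sum_{i=0}^{2w-1}(Ni^2+2i\mathcal R)\le3Nw^2+4w\mathcal R .$$

For $w<\bar w$, let $\psi_{w,h}(r,s')=(\bar U_{w,H-h}-\bar U_{2w,H-h})(s')$, and let $\sigma_{w,h}(x)$ be its standard deviation under $P_x^*$. For the top layer, let
$$\psi_{\bar w,h}(r,s')=r+\bar U_{\bar w,H-h}(s'),\qquad\sigma_{\bar w,h}(x)=1+\mathrm{sd}_{P_x^*}(\bar U_{\bar w,H-h}).$$

Property 1 follows by telescoping and the triangle inequality. Property 2 follows from $U_j\le\bar U_{w,j}\le U_j+2w$. Property 3 holds because $\lceil j/2w\rceil=\lceil\lceil j/w\rceil/2\rceil$. Property 4 follows from the variance bounds above and $\mathrm{Var}(u+v)\le2\mathrm{Var}(u)+2\mathrm{Var}(v)$. □

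### B.5 Proof of Theorem 1

**Step 1: decomposition.** For agent $g$ in episode $k$, write
$$M=M_k^g,\qquad\delta_h=(J^M_{x_h}-J^*_{x_h})f_h^M,\qquad W_h=V_h^M-V_h^* .$$
Set
$$\mathcal Q=\mathbb E\sum\nolimits^\circ|\delta_h|+H\mathcal N,\qquad\Gamma=\beta X+HSXL^2 .$$

Let $\Omega_h=V_h^M-V_h^{M^*,\pi_k^g}$. By (2), the agent's expected regret in this episode is $\mathbb E\,\Omega_1(s_1)$. The Bellman equations give $\Omega_h(s_h)=\delta_h+P^*_{x_h}\Omega_{h+1}$. Unrolling until $\tau$, and using $\Omega_\tau\le H\mathbb 1\{\tau\le H\}$, yields $\mathcal R\le\mathcal Q$.

Also $W_h(s_h)-P^*_{x_h}W_{h+1}=\delta_h-\mathrm{gap}_h$, with $|W_h|\le H$ and $W_{H+1}=0$. Hence (7) gives

$$\mathbb E\sum\nolimits^\circ\mathrm{Var}(W_{h+1})\le H^2\mathcal N+2H\Big(\mathbb E\sum\nolimits^\circ|\delta_h|+\mathcal R\Big)\le4H\mathcal Q.\tag{9}$$

At an active step we have $n\ge1$ and $M,M^*\in\mathbb M_k$. Dropping the subscripts $k$ and $x_h$, we split

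$$\delta_h=(\hat J-J^*)f_h^*+(J^M-\hat J)f_h^M+(\hat P-P^*)W_{h+1}.\tag{10}$$

**Step 2: the first term of (10).** Fix a width $w$ and a number $\gamma_w>0$. Condition on $M^*$ and consider one cell, with pair $x$, function $\psi$ and deviation bound $\sigma$. Define $Z_j$ as in Lemma 2 from the centered values of $\psi$ on the i.i.d. sequence at $x$. These values are bounded by $8w$.

An active step in this cell with $2^j\le n<2^{j+1}$ satisfies
$$|(\hat J-J^*)\psi|\le\sigma^2/\gamma_w+2^{-j}\big(Z_j-2^j\sigma^2/\gamma_w\big)_+ .$$
By Lemma 4 there are at most $6\cdot2^j$ such steps. Summing over $j$ and over cells, Lemma 2(ii) gives
$$\mathbb E\sum\nolimits^\circ|(\hat J-J^*)\psi_{w,h}|\le\frac{\mathcal V_w}{\gamma_w}+\frac{CXH}{w}(\gamma_w+wL).$$

Choose $\gamma_w=\beta(w/H)^{3/2}+\kappa wL$ with $\kappa\ge1$. By Lemma 6, the right side is at most
$$C\beta X\sqrt{w/H}+\frac{C\mathcal R}{\kappa L}+C\kappa HXL .$$
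The first terms form a geometric series in $w$. Summing over $w$ and taking $\kappa$ to be a large universal constant gives

$$\mathbb E\sum\nolimits^\circ|(\hat J-J^*)f_h^*|\le C\Gamma+\mathcal Q/4.\tag{11}$$

**Step 3: the second term of (10).** By the definition of the excess,
$$|(J^M-\hat J)f_h^M|\le\varepsilon+HL/n+b(\sigma_h^M(x_h),n).$$
Lemmas 4 and 5 show that the first two summands contribute at most $C\Gamma$.

Since $\|\sqrt{P^M}-\sqrt{P^*}\|_2\le2\sqrt{SL/n}$, the triangle inequality in $\ell^2$ gives
$$\mathrm{sd}_{P^M}(V^M_{h+1})\le\big\|\sqrt{P^M}\,(V^M_{h+1}-P^*V^M_{h+1})\big\|_2\le\mathrm{sd}(V^M_{h+1})+2H\sqrt{SL/n}.$$
Therefore
$$\sigma_h^M(x_h)\le\sum_w\sigma_{w,h}(x_h)+\zeta_h,\qquad\zeta_h=\mathrm{sd}(W_{h+1})+2H\sqrt{SL/n}.$$
As $b$ is subadditive, we may treat these parts separately.

For any nonnegative weights $u_h$, Hölder's inequality and Lemma 4 give

$$\mathbb E\sum\nolimits^\circ b(u_h,n)\le\beta^{1/5}(3XL)^{3/5}\Big(\mathbb E\sum\nolimits^\circ u_h^2\Big)^{2/5}\le C\,\Gamma^{3/5}\Big(\frac1H\,\mathbb E\sum\nolimits^\circ u_h^2\Big)^{2/5}.\tag{12}$$

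The last step uses $\beta^{1/5}(XL)^{3/5}H^{2/5}=(\beta X)^{1/5}(HXL^{3/2})^{2/5}\le\Gamma^{3/5}$. By (9) and Lemma 4, $\mathbb E\sum^\circ\zeta_h^2\le CH(\mathcal Q+\Gamma)$. So $\zeta_h$ contributes at most $C\Gamma+C\Gamma^{3/5}\mathcal Q^{2/5}$.

For the layers there is a second bound. A cell with $v$ active steps has $\sum n^{-3/5}\le Cv^{2/5}$ by Lemma 4, so it contributes at most $C\beta^{1/5}(v\sigma^2)^{2/5}$. Hölder's inequality over the cells gives

$$\mathbb E\sum\nolimits^\circ b(\sigma_{w,h}(x_h),n)\le C\beta^{1/5}(XH/w)^{3/5}\,\mathcal V_w^{2/5}.\tag{13}$$

Both (12) and (13) bound this sum by a multiple of $\mathcal V_w^{2/5}$, so the smaller coefficient applies. Lemma 6 gives $\mathcal V_w^{2/5}\le C(Nw^2)^{2/5}+C(w\mathcal Q)^{2/5}$. We use the coefficient of (13) on the first part and that of (12) on the second:
$$\mathbb E\sum\nolimits^\circ b(\sigma_{w,h}(x_h),n)\le C\beta X(w/H)^{1/5}+C\Gamma^{3/5}\mathcal Q^{2/5}(w/H)^{2/5}.$$
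Both terms sum geometrically over $w$. Altogether,

$$\mathbb E\sum\nolimits^\circ|(J^M-\hat J)f_h^M|\le C\Gamma+C\Gamma^{3/5}\mathcal Q^{2/5}.\tag{14}$$

**Step 4: the third term of (10).** Put $d=\sqrt{\hat P}-\sqrt{P^*}$. Coordinatewise $\hat P-P^*=2\sqrt{P^*}\,d+d^2$, and $\|d\|_2^2\le SL/n$. Centering $W_{h+1}$ under $P^*$ gives
$$|(\hat P-P^*)W_{h+1}|\le2\sqrt{SL\,\mathrm{Var}(W_{h+1})/n}+2HSL/n .$$
By Cauchy–Schwarz, (9) and Lemma 4,

$$\mathbb E\sum\nolimits^\circ|(\hat P-P^*)W_{h+1}|\le C\sqrt{\Gamma\mathcal Q}+C\Gamma.\tag{15}$$

**Step 5: conclusion.** Adding (11), (14) and (15) gives
$$\mathcal Q\le H\mathcal N+C\Gamma+C\Gamma^{3/5}\mathcal Q^{2/5}+C\sqrt{\Gamma\mathcal Q}+\mathcal Q/4 .$$
Since $\mathcal Q$ is finite, Young's inequality yields $\mathcal R\le\mathcal Q\le C(\Gamma+H\mathcal N)$. By Lemma 5,
$$\mathcal R\le CH\sqrt{XN}+CL^2HG\big(\min\{H,X\}+X/D\big)+CL^4HSX .$$
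Dividing by $G$ proves (1). □

### B.6 Proof of Corollary 1

Replace each observed reward $r$ by an independent Bernoulli variable with mean $r$. This preserves all value functions, so it suffices to treat MDPs with binary rewards.

There are then finitely many deterministic team strategies, that is, maps from past observations to $G$ deterministic policies. We apply the minimax theorem for bounded games in which one player has finitely many pure strategies. The smallest worst-case regret of a mixture of these strategies equals the supremum, over finitely supported priors, of the smallest Bayesian regret. For each such prior, Algorithm 1 with independent samples is a mixture of deterministic strategies and satisfies (1) with $D=G$. □

### B.7 Proof of Theorem 2

**A tree of arms.** Parts (a) and (c) use the standard tree construction (Domingues et al., 2021). Take the largest $d$ with $2^{d+1}-1\le S-2$, and start at the root of a complete binary tree of depth $d$. One action moves left and all others move right. Each leaf–action pair is an *arm*, which leads to one of two absorbing states. The good absorbing state pays one per step, and all other rewards are zero. Any remaining states are unreachable.

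There are $m=2^dA\ge SA/4\ge2$ arms, and a successful pull is worth $H-d-1\ge H/2$.

**(a)** Give one uniformly random arm success probability $\frac12+\eta$, where $\eta=\frac18\min\{1,\sqrt{m/N}\}$, and give the others $\frac12$. A team can be simulated by one bandit learner making $N$ pulls.

Let $N_i$ count the pulls of arm $i$. Let $\mathbb E_i$ refer to arm $i$ being the best, and $\mathbb E_0$ to all arms being fair. The chain rule for relative entropy, Pinsker's inequality and $\mathrm{kl}(\frac12,\frac12+\eta)\le4\eta^2$ give
$$\mathbb E_iN_i/N\le\mathbb E_0N_i/N+\eta\sqrt{2\,\mathbb E_0N_i}.$$
The average over $i$ is at most $1/m+\eta\sqrt{2N/m}\le3/4$. The per-agent regret is thus at least $\eta HK/8$, which proves (a).

**(b)** We build a combination lock that uses each state several times, with different actions. Put $S'=S-1$ and $A'=\lfloor A/2\rfloor$. Arrange $S'$ live states in a cycle, start at a fixed one, and add an absorbing dead state with reward zero.

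The actions are pairs $(i,y)$ with $i\in\{1,\dots,A'\}$ and $y\in\{0,1\}$. A leftover action, if there is one, pays zero and leads to the dead state. Under the prior, each live state $s$ and index $i$ have an independent fair hidden bit.

- If $y$ differs from that bit, the action pays zero and leads to the dead state.
- Otherwise it pays $1-\eta\omega_i$. It leads to the dead state with probability $\eta i$ and to the next state of the cycle with the remaining probability.

The numbers $\omega_i$ are defined by $\omega_{i+1}-\omega_i=iS'+\frac12-H$ and $\min_i\omega_i=0$. The optimal value $u_j$ with $j$ steps remaining is the same at all live states and for all hidden bits:
$$u_0=0,\qquad u_{j+1}=1+u_j-\eta\min_i(\omega_i+iu_j).$$
Choose $\eta>0$ so small that all rewards and probabilities lie in $[0,1]$ and $j-\frac12<u_j\le j$ for $j\le H$.

At step $h$, raising $i$ by one changes $\omega_i+iu_{H-h}$ by an amount in $(iS'-h,\ iS'-h+\frac12]$. The unique optimal index is therefore $\min\{\lceil h/S'\rceil,A'\}$. Every sampled policy plays this index, together with its sampled bit. In particular, the first
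$$\ell=\min\{\lfloor H/2\rfloor,S'A'\}\ge\tfrac14\min\{H,SA\}$$
steps test $\ell$ distinct bits in a fixed order.

Let $F_k$ count how many of these bits were tested before episode $k$. They form an initial segment. Given the history and all samples, the remaining bits are independent and fair.

For $F_{k+1}-F_k$ to exceed $t$, some agent must guess the next $t$ bits correctly. Under any coupling this has probability at most $G2^{-t}$. Hence
$$\mathbb E[F_{k+1}-F_k]\le\sum_{t\ge0}\min\{1,G2^{-t}\}\le\log_2(8G).$$
By Markov's inequality, $\mathbb P(F_k<\ell)\ge\frac12$ whenever $k\le1+\ell/(2\log_2(8G))$.

On the event $F_k<\ell$, each agent samples the $\ell$th bit incorrectly with probability $\frac12$. It then earns at most $\ell-1\le H/2-1$, while the optimal value exceeds $H-\frac12$. Each of these episodes costs each agent at least $H/8$ in expectation, which proves (b).

**(c)** In the tree, let one uniformly random arm always succeed and let all others always fail. Split the agents into $\lceil G/\lfloor G/D\rfloor\rceil\le3D$ groups of size at most $G/D$, and give each group one independent sample. By Lemma 1, this coupling is $D$-diverse. It tries at most $3D$ arms per episode.

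Let $k\le1+m/(12D)$. Fix the algorithm's randomness and consider the run in which every pull before episode $k$ is reported as a failure. Agent $g$ can succeed in episode $k$ of the true run only if the good arm is among those tried earlier in this run, or is agent $g$'s choice in its $k$th episode. These arms are independent of the good arm. The probability of success is therefore at most
$$\frac{3D(k-1)+1}{m}\le\frac34 .$$
Each such episode costs each agent at least $H/8$ in expectation. Since $m\ge SA/4$, this proves (c). □
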